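# Parameter Sensitivity of ADMM-GMRES on a Fixed Saddle-Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ADMM is used as a preconditioner for GMRES, the worst-case iteration bound over all $\kappa$-conditioned saddle-point problems barely depends on the parameter $\beta$. We ask whether the iteration count of an individual problem shares this property. It does not: at any finite list of parameters, the counts can be made to scale as arbitrary, independently chosen powers of $\kappa$ between $0$ and $1/2$, up to an arbitrarily small error in the exponents. Nevertheless, every problem is insensitive in a weaker sense. If $N_0$ iterations suffice on a fraction $\alpha$ of a parameter window, then $(N_0\log\kappa)^{O(\sqrt{\log(2/\alpha)})}$ iterations suffice throughout the window. This bound is independent of the dimension and needs no normality assumption, and its dependence on $\alpha$ is optimal.

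## 1. Introduction

Our subject is the saddle-point system

$$
\begin{bmatrix}D&0&A^T\\0&0&B^T\\A&B&0\end{bmatrix}\begin{bmatrix}x\\z\\y\end{bmatrix}=\begin{bmatrix}r_x\\r_z\\r_y\end{bmatrix}\qquad\Leftrightarrow\qquad Mu=r, \tag{1}
$$

in which the real matrices $D$, $AA^T$ and $B^TB$ are symmetric positive definite. The alternating direction method of multipliers (ADMM) solves (1) through two smaller subproblems, at a speed that depends heavily on a parameter $\beta>0$.

Zhang & White [14] found that GMRES acceleration largely removes this dependence. Assuming well-conditioned eigenvectors, they proved that the accelerated method, ADMM-GMRES, reaches accuracy $\epsilon$ in $O(\kappa^{2/3}\log\epsilon^{-1})$ iterations for every $\beta$, where $\kappa$ is a condition number. Their experiments suggested $O(\sqrt\kappa\log\epsilon^{-1})$.

Such bounds describe the hardest problem at each $\beta$, and most problems are much easier [15]. A practitioner has one problem at hand and wants to know what tuning could gain on it. We therefore fix the problem, and ask how much the iteration count can vary with $\beta$, and how common the unusually good parameters can be.

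### 1.1. Main results

We measure work by $N(\beta)$, the least degree of a residual polynomial whose value at the reduced iteration matrix has norm at most $1/2$.

Theorem 3 shows that the values of $N$ at finitely many parameters are essentially unrelated. For example, there are problems on which the standard choice of $\beta$ needs $\kappa^{0.49}$ iterations, while a value one percent larger gives the exact solution in $O(\log\kappa)$ iterations. These problems have well-conditioned eigenvectors, and a polynomial gap persists over parameter intervals whose width does not depend on $\kappa$.

Theorem 4 shows that very good parameters are always rare. Draw $\beta$ log-uniformly from a window, as in the experiments of [14], and let $N_{\max}$ be the largest count in the window. Up to a logarithmic factor in the count, every problem satisfies

$$
\Pr\big[N(\beta)\le N_{\max}^{1/\tau}\big]\le 2e^{-c\tau^2}.
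$$

The problems of Theorem 3 show that $\tau^2$ is the correct order. We do not optimize the constants, which depend on the width of the window. All statements assume exact arithmetic.

### 1.2. Related ideas

Insensitivity on individual problems was observed numerically in [9, 14], but we know of no earlier theorem about it.

Theorem 3 is in the spirit of the result of Greenbaum, Pták & Strakoš [5] that GMRES can follow any nonincreasing convergence curve. Here, one structured problem must produce several prescribed behaviors at once. The mechanism, that spreading isolated eigenvalues into clusters slows a Krylov method, is familiar from Greenbaum's analysis of finite-precision conjugate gradients [4].

The closest ancestor of Theorem 4 is the theorem of Yamaguchi [13] and Słodkowski [11] that the capacity of an analytically varying spectrum is log-subharmonic; see also [1]. It implies that if the spectrum has zero capacity on a nonpolar set of parameters, then it always does. That conclusion is empty for matrices. We borrow their argument with Fekete points and apply it to weighted energies of pseudospectra.

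The link between Krylov methods and Green's functions is classical [3]. So is the idea of estimating a Green's function one scale at a time; see e.g. [2].

### 1.3. Definitions & notation

Let $m$ and $\ell$ be the smallest and largest eigenvalues of $\tilde D=(AD^{-1}A^T)^{-1}$. Set $\kappa=\ell/m$ and $\gamma=\max\{\beta/m,\ell/\beta\}$. The standard choice $\beta=\sqrt{m\ell}$ minimizes $\gamma$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Lambda\{\cdot\}$ for the spectrum, $\mathbb P_k$ for the polynomials of degree at most $k$, and $\operatorname{cap}$ for logarithmic capacity. The positive constants $c,C$ may change from line to line.

## 2. The Iteration Count of ADMM-GMRES

ADMM is the linear iteration with matrix $G_{\rm AD}=I-P_{\rm AD}^{-1}M$, where

$$
P_{\rm AD}=\begin{bmatrix}D&-\beta A^TB&A^T\\0&0&B^T\\A&B&-\beta^{-1}I\end{bmatrix}.
$$

ADMM-GMRES is GMRES applied to (1) with $P_{\rm AD}$ as a left or right preconditioner. Choose an orthogonal matrix $[Q\ P]$ such that the columns of $Q$ form a basis for the range of $B$, and define

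$$
K(\beta)=\begin{bmatrix}Q^T\\-P^T\end{bmatrix}(\beta I-\tilde D)(\beta I+\tilde D)^{-1}\begin{bmatrix}Q&P\end{bmatrix},\qquad T(\beta)=I-K(\beta). \tag{2}
$$

**Proposition 1** ([14, Lem. 2, Lem. 3, Prop. 6]). *We have $\|K\|=(\gamma-1)/(\gamma+1)$, and the eigenvalues of $G_{\rm AD}$ are zero and those of $I-T/2$. For $k\ge2$, the ADMM-GMRES iterates satisfy*

$$
\frac{\|Mu^{(k)}-r\|}{\|Mu^{(0)}-r\|}\le c_1\kappa_P\min_{p\in\mathbb P_{k-2},\ p(0)=1}\|p(T)\|,
$$

*where $\kappa_P=\operatorname{cond}(P_{\rm AD})$ and $c_1=\operatorname{cond}(\operatorname{blkdiag}(\beta I,\beta Q^TB,I))\,\|G_{\rm AD}\|^2$.*

The minimum on the right is the ideal GMRES problem [6], and is the quantity analyzed in [14].

**Definition 2** (Iteration count). Let $N(\beta)$ be the least $k$ for which some $p\in\mathbb P_k$ satisfies $p(0)=1$ and $\|p(T(\beta))\|\le1/2$.

Since $T$ is real, it does not matter whether the coefficients are real or complex. Taking powers of $p$ shows that, for every right-hand side, ADMM-GMRES reaches relative residual $\epsilon$ within

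$$
2+N(\beta)\lceil\log_2(c_1\kappa_P\epsilon^{-1})\rceil\ \text{ iterations}. \tag{3}
$$

The choice $p(z)=(1-z)^k$ gives $N(\beta)\le\lceil\gamma\rceil$. In particular, $N(\beta)=O(\sqrt\kappa)$ when $\beta$ is within a constant factor of $\sqrt{m\ell}$.

## 3. Sensitivity Analysis for ADMM-GMRES

At finitely many parameters, this last bound is the only restriction on the exponents.

**Theorem 3** (Finitely many parameters). *Fix distinct $\beta_1,\dots,\beta_n>0$, exponents $\theta_1,\dots,\theta_n\in[0,\frac12]$, and $\nu\in(0,\frac12)$. There are constants $C,h_0>0$ and, for every large $\kappa$, a problem (1) with $A=I$, $B^TB=I$, $m=\kappa^{-1/2}$ and $\ell=\kappa^{1/2}$, with the following property. For each $h\in(0,h_0]$ and all $\kappa\ge\kappa_0(h)$,*

$$
\kappa^{\theta_i-\nu}\le N(\beta)\le\kappa^{\theta_i+C/\sqrt{\log(1/h)}}\qquad\text{whenever }|\beta-\beta_i|\le h. \tag{4}
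$$

*Moreover, for these $\beta$:*

*(a) $K(\beta)$ has a matrix of eigenvectors with condition number at most $2$.*

*(b) For some right-hand side, ADMM-GMRES needs at least $\kappa^{\theta_i-\nu}$ iterations to halve $\|Mu-r\|$.*

*(c) If $\theta_i=0$ and $\beta=\beta_i$, then ADMM-GMRES finds the exact solution within $C\log\kappa$ iterations, for every right-hand side.*

On these problems $c_1\kappa_P$ is polynomial in $\kappa$. By (3) and (b), both exponents in (4) therefore describe the actual method.

Sets of positive measure behave differently. Fix a window $\mathcal I=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$, equip it with the log-uniform probability measure, and define

$$
\bar\gamma=\max_{\beta\in\mathcal I}\gamma,\qquad L=\log(44\bar\gamma),\qquad N_{\max}=\max_{\beta\in\mathcal I}N(\beta).
$$

If $\mathcal I$ meets $[m,\ell]$, then $L\le\log\kappa+\log(44\beta_+/\beta_-)$.

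**Theorem 4** (Sets of positive measure). *Given any problem (1), suppose that $N(\beta)\le N_0$ on a set $\mathcal B\subset\mathcal I$ of probability $\alpha>0$. Then*

$$
N_{\max}\le(LN_0)^{C\sqrt{\log(2/\alpha)}},
$$

*where $C$ depends only on $\beta_+/\beta_-$.*

For instance, when $L=O(\log\kappa)$, a polylogarithmic count on any fixed fraction of the window forces a polylogarithmic count on all of it. The hypothesis concerns $N(\beta)$, rather than the convergence observed for one right-hand side.

**Corollary 5.** *Every problem satisfies*

$$
\Pr\big[N(\beta)\le N_{\max}^{1/\tau}/L\big]\le2e^{-c\tau^2}\qquad\text{for all }\tau\ge1,
$$

*where $c$ depends only on $\beta_+/\beta_-$. Conversely, for each fixed window and every large $\tau$, some problem makes this probability at least $e^{-C\tau^2}$.*

*Proof.* The first statement is Theorem 4 with $N_0=N_{\max}^{1/\tau}/L$. For the second, apply Theorem 3 to two interior points of $\mathcal I$, with $\theta_1=0$, $\theta_2=\frac12$, $\nu=\frac14$ and $\log(1/h)=(8C\tau)^2$. For large $\kappa$ we obtain $N_{\max}\ge\kappa^{1/4}$, while $N(\beta)\le\kappa^{1/(8\tau)}\le N_{\max}^{1/\tau}/L$ on $|\beta-\beta_1|\le h$. ∎

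Section 4 constructs problems whose eigenvalues move at one parameter while staying fixed at the others. Section 5 estimates the relevant approximation problems, and Section 6 assembles the proofs.

## 4. Dependence of the Eigenvalues on the Parameter

After a Cayley transform, the dependence on $\beta$ becomes simple. Write $f(s)=2s/(1+s)$.

**Lemma 6.** *Let $X,Y,Z\in\mathbb R^{n\times n}$, with $X$ and $Y$ symmetric positive definite, and let $\rho>0$. The problem with*

$$
A=I,\qquad B=\begin{bmatrix}I\\0\end{bmatrix},\qquad D=\begin{bmatrix}I&\rho Z\\0&I\end{bmatrix}\begin{bmatrix}\rho X&0\\0&(\rho Y)^{-1}\end{bmatrix}\begin{bmatrix}I&0\\\rho Z^T&I\end{bmatrix} \tag{5}
$$

*has $T(\beta)=f(\rho S(\beta))$, where*

$$
S(\beta)=\begin{bmatrix}\beta^{-1}X&Z\\-Z^T&\beta Y\end{bmatrix}.
$$

*Proof.* Absorb $\rho$ into the triple $(X,Y,Z)$ and take $[Q\ P]=I$. The relation $y=Dw$ reads $y_1=Xw_1+Zy_2$ and $w_2=Yy_2-Z^Tw_1$. For $v=\beta w+y$, equation (2) gives $Kv=[\beta w_1-y_1;\ y_2-\beta w_2]$. Hence

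$$
(I-K)v=2[y_1;\ \beta w_2]=2S\,[\beta w_1;\ y_2]=S(I+K)v.
$$

Since $v$ is arbitrary, $(I+S)T=2S$. ∎

**Lemma 7.** *Fix distinct $\beta_1,\dots,\beta_n>0$ and an angle $\psi_0\in(0,\pi/2)$. There are $h_0>0$, $q\in(0,1)$, a base triple with matrix $S_*(\beta)$, and compact sets $\mathcal F_1,\dots,\mathcal F_n$ of triples as in Lemma 6, each containing the base triple, such that:*

*(i) For each of these triples and each $\beta$ within $h_0$ of some $\beta_j$, the eigenvalues of $S(\beta)$ satisfy $\operatorname{Re}s>0$ and $\frac34\le|s|\le n+1$. They have a matrix of eigenvectors with condition number at most $2$.*

*(ii) For each triple in $\mathcal F_i$ and each $j\ne i$, we have $\Lambda\{S(\beta_j)\}=\Lambda\{S_*(\beta_j)\}$.*

*(iii) There is $s_i\in\Lambda\{S_*(\beta_i)\}$ with $\psi_0<\arg s_i<\pi/2$ for which the following holds. If $|\beta-\beta_i|\le h_0$, then every point of the segment $[qs_i,s_i]$ is an eigenvalue of $S(\beta)$ for some triple in $\mathcal F_i$.*

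*Proof.* Take $X$ and $Y$ diagonal, and define

$$
\chi(x,y)=\det\begin{bmatrix}X-xI&Z\\-Z^T&Y-yI\end{bmatrix},\qquad\text{so that}\qquad\det(S(\beta)-sI)=\chi(\beta s,s/\beta).
$$

This polynomial has degree $n$ in each variable, and its $x^ny^n$ coefficient is one. Thus $(X,Y,Z)\mapsto\chi$ is a polynomial map between real affine spaces of dimension $n^2+2n$.

Its Jacobian determinant is not identically zero. To see this, let $\Pi=\prod_j(X_j-x)\prod_k(Y_k-y)$, with the $X_j$ distinct and the $Y_k$ distinct. A Schur complement gives

$$
\chi=\Pi+\sum_{j,k}\frac{Z_{jk}^2\,\Pi}{(X_j-x)(Y_k-y)}+O(\|Z\|^4).
$$

Set every entry of $Z$ to $t$ and let $t\to0$. The derivatives $\partial_{X_j}\chi$, $\partial_{Y_k}\chi$ and $(2t)^{-1}\partial_{Z_{jk}}\chi$ tend to

$$
\frac{\Pi}{X_j-x},\qquad\frac{\Pi}{Y_k-y},\qquad\frac{\Pi}{(X_j-x)(Y_k-y)},
$$

which are linearly independent. The Jacobian is therefore nonsingular on a dense set.

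At $X=Y=0$ and $Z=\operatorname{diag}(1,\dots,n)$, the matrix $S$ is normal, with simple eigenvalues $\pm\mathrm i,\dots,\pm n\mathrm i$. Choose a base triple near this point, with $X,Y\succ0$ and a nonsingular Jacobian, and call its polynomial $\chi_*$. Since $S+S^T\succ0$, continuity gives (i) for all nearby triples. If the base triple is close enough, then the eigenvalue $s_i$ of $S_*(\beta_i)$ near $\mathrm i$ has the required argument.

By the inverse function theorem, the polynomials

$$
\chi_*(x,y)+(a_1+a_2x)\prod_{j\ne i}(x-\beta_j^2y),\qquad a\in\mathbb R^2,\quad\|a\|\le a_0,
$$

are realized by a compact set $\mathcal F_i$ of nearby triples when $a_0$ is small. The added term vanishes at $(\beta_js,s/\beta_j)$ for $j\ne i$, which proves (ii).

Finally, $s$ is an eigenvalue of $S(\beta)$ exactly when

$$
\chi_*(\beta s,s/\beta)+(a_1+a_2\beta s)\,s^{n-1}\prod_{j\ne i}(\beta-\beta_j^2/\beta)=0.
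$$

Near $(s,\beta)=(s_i,\beta_i)$ this is a nonsingular real linear system for $a$, because $s_i$ is not real. Its solution is continuous and vanishes at $(s_i,\beta_i)$. This proves (iii). ∎

## 5. Estimates for the Approximation Problems

We use the Bernstein–Walsh inequality [8, Thm. 5.5.7]: if $g$ is the Green's function with pole at infinity of a nonpolar compact set $E$, then $|p(z)|\le e^{kg(z)}\max_E|p|$ for all $p\in\mathbb P_k$.

### 5.1. Two rays near the imaginary axis

**Lemma 8.** *Let $0<\psi<\pi/2$ and $\lambda>0$ satisfy $\lambda(\pi-\psi)<\pi/2$. For $0<R_0\le\frac12$, let $\Sigma=\{Re^{\pm\mathrm i\psi}:R_0\le R\le\frac34\}$. Then every $p\in\mathbb P_k$ satisfies*

$$
|p(0)|\le\exp(CkR_0^{\lambda})\max_{f(\Sigma)}|p|,
$$

*where $C$ depends only on $\psi$ and $\lambda$.*

*Proof.* Normalize the maximum to one. The function $v=k^{-1}\log^+|p\circ f|$ is subharmonic in the unit disk and vanishes on $\Sigma$. Write $\bar v(R)=\max_{|s|\le R}v(s)$. Bernstein–Walsh for the fixed arc $f([\frac12,\frac34]e^{\mathrm i\psi})$ gives $\bar v(\frac12)\le C$.

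The rays cut the annulus $R_0<|s|<\frac12$ into two sectors of half-angle at most $\pi-\psi$. In either sector, let $\vartheta$ be the angle from the bisector, and put $c_0=\cos(\lambda(\pi-\psi))>0$. The maximum principle gives

$$
v(s)\le c_0^{-1}\big[C(2|s|)^\lambda+\bar v(R_0)(R_0/|s|)^\lambda\big]\cos\lambda\vartheta.
$$

Define $b$ by $b^\lambda=2/c_0$. If $bR_0<\frac12$, then

$$
\bar v(R_0)\le\bar v(bR_0)\le CR_0^\lambda+\tfrac12\bar v(R_0),
$$

so $v(0)\le CR_0^\lambda$. Otherwise $R_0$ is bounded below, and the same estimate follows from $\bar v(\frac12)\le C$. ∎

### 5.2. Pseudospectra and their Green's functions

For the rest of this section, let $T$ be a complex matrix with $\|I-T\|\le1-2\delta$, let $0<\eta\le\delta\le1/22$, and put $L=\log(2/\delta)$. The pseudospectrum [12]

$$
E=\{z:\sigma_{\min}(zI-T)\le\eta\}=\bigcup_{\|\Delta\|\le\eta}\Lambda\{T+\Delta\}
$$

lies in the disk $|z-1|\le1-\delta$. Each of its components contains a disk about an eigenvalue. Hence the outer component $\Omega$ of its complement is regular for the Dirichlet problem.

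Let $G(z,w)$ be the Green's function of $\Omega$, extended by zero. Define

$$
g(z)=G(z,\infty)=\int\log|z-a|\,d\mu(a)-\log\operatorname{cap}E,\qquad U(t)=g(-e^t),
$$

where $\mu$ is the equilibrium measure of $E$. Since $\operatorname{Re}a\ge\delta$ on $E$, the function $U$ increases strictly from $g(0)$ to infinity, and

$$
g(z)\le g(0)+L\qquad\text{if }|z-1|\le1\text{ or }z=-1. \tag{6}
$$

Harnack's inequality in the left half-plane gives

$$
U(t+d)\le e^dU(t)\qquad(d\ge0). \tag{7}
$$

In the disk $|z|<\delta$ it gives $U(-L)\le3g(0)$. Also $g(z)\ge\log|z-1|$, so $U(0)\ge\log2$. Therefore

$$
1/g(0)\le5\,U(0)/U(-L). \tag{8}
$$

If $T$ is real, then $\mu$ is symmetric under conjugation. Since $|z-a||z-\bar a|\le|R+a|^2$ for $|z|\le R$ and $a\in E$, we then have

$$
U(t)=\max_{|z|\le e^t}g(z), \tag{9}
$$

and $U$ is convex by the three-circles theorem.

**Lemma 9.** *Let $N$ be the count in Definition 2 for the matrix $T$.*

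*(a) $N\le C(1+\log(1/\eta)/g(0))$, with $C$ an absolute constant.*

*(b) If $N\le N_0$ and $\eta=e^{-LN_0}/(4N_0^2)$, then $g(0)\ge1/(4N_0)$.*

*Proof.* (a) Take a smooth cutoff $\xi$ that equals one on $|z|\le\delta/4$, vanishes on $|z|\ge\delta/2$, and has gradient $O(1/\delta)$. The weight $\Psi=2kg+2\log|z|$ is subharmonic. Hörmander's theorem [7, Thm. 4.4.2] gives $v$ with $\bar\partial v=\bar\partial\xi$ and

$$
\int_{\mathbb C}\frac{|v|^2e^{-\Psi}}{(1+|z|^2)^2}\le\int_{\mathbb C}|\bar\partial\xi|^2e^{-\Psi}\le C\delta^{-2}e^{-2kg(0)/3}.
$$

The last step uses Harnack's inequality $g\ge g(0)/3$ on $|z|\le\delta/2$.

The function $p=\xi-v$ is entire. Integrability at the origin forces $p(0)=1$, and integrability at infinity forces $p\in\mathbb P_{k+1}$. Since $g=\xi=0$ on $E$, we obtain $\|p\|_{L^2(E)}\le C\delta^{-1}e^{-kg(0)/3}$.

Let $\xi_1$ be the function $2-2\sigma_{\min}(zI-T)/\eta$, truncated to $[0,1]$. It is $(2/\eta)$-Lipschitz, is supported in $E$, and equals one wherever $\sigma_{\min}(zI-T)\le\eta/2$. The Cauchy–Pompeiu formula gives

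$$
\|p(T)\|=\frac1\pi\Big\|\int_Ep\,\bar\partial\xi_1\,(zI-T)^{-1}\Big\|\le C\eta^{-3}e^{-kg(0)/3}.
$$

Choosing $k$ to make this at most $1/2$ proves (a).

(b) Let $p(z)=\sum_{j\le N}c_j(1-z)^j$ be the polynomial in Definition 2. Let $p_E$ and $p_{\max}$ be its maximum moduli on $E$ and on $|z-1|\le1$, so that $|c_j|\le p_{\max}$.

Each $z\in E$ has a unit vector $v$ with $\|(T-zI)v\|\le\eta$, and hence $\|(I-T)^jv-(1-z)^jv\|\le j\eta$. Together with Bernstein–Walsh and (6), this gives

$$
p_E\le\tfrac12+N_0^2\eta\,p_{\max}\le\tfrac12+\tfrac14p_Ee^{N_0g(0)},\qquad 1=p(0)\le p_Ee^{N_0g(0)}.
$$

If $e^{N_0g(0)}<\frac43$, the first inequality gives $p_E\le\frac34$, contradicting the second. Hence $N_0g(0)\ge\log\frac43>\frac14$. ∎

### 5.3. A kernel that separates the scales

By (8) and Lemma 9, the iteration count is governed by the growth of $U$. We will compare this growth at different parameters through the kernel

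$$
H(t',t)=G(-e^{t'},-e^t)-\log\frac{e^{t'}+e^t}{|e^{t'}-e^t|}.
$$

The subtracted term is the Green's function of the left half-plane. Thus $H$ is symmetric and nonnegative, and extends continuously to the diagonal.

**Lemma 10.** *The kernel has the following properties.*

*(a) $H$ is $1$-Lipschitz in each variable.*

*(b) $H(t',t)\le(3+4H(t,t))\,U(t')/U(t)$.*

*(c) If $T$ is real and $U(t+d)\le4U(t)$, then $1+H(t,t)\ge d/5$.*

*(d) Let weights $w_j\ge0$ sum to one, and put $\Phi(a)=\sum_jw_j\log|a+e^{t_j}|$. Then*

$$
\sum_{i,j}w_iw_j\big[H(t_i,t_j)+\log(e^{t_i}+e^{t_j})\big]=\min_\sigma\Big[\iint\log\frac1{|a-b|}\,d\sigma(a)\,d\sigma(b)+2\int\Phi\,d\sigma\Big], \tag{10}
$$

*where $\sigma$ ranges over probability measures on $E$. In particular, $H(t,t)=-\log\operatorname{cap}\zeta_t(E)$, where $\zeta_t(z)=(z-e^t)/(z+e^t)$.*

*Proof.* Let $\omega_w$ be the harmonic measure of $\Omega$ at $w$. We use the representation [10, Sec. II.4]

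$$
G(z,w)=\int\log|z-a|\,d\omega_w(a)-\log|z-w|+g(w). \tag{11}
$$

Writing $R=e^t$, it gives

$$
H(t',t)+\log(e^{t'}+e^t)=\int\log|e^{t'}+a|\,d\omega_{-R}(a)+U(t). \tag{12}
$$

(a) Both logarithms in (12) have $t'$-derivatives in $[0,1]$. Symmetry handles the other variable.

(b) The function $F(z)=G(z,-R)-\log|(z-R)/(z+R)|$ is nonnegative and harmonic in the left half-plane, and $F(-e^{t'})=H(t',t)$. On the disk $|z+R|\le\frac13|z-R|$, Harnack's inequality gives $F\le2H(t,t)$ and $g\ge U(t)/2$. This proves (b) when $-e^{t'}$ lies in the disk. On its boundary,

$$
G(z,-R)\le\log3+2H(t,t)\le(3+4H(t,t))\,g(z)/U(t).
$$

The maximum principle extends the inequality between the outer terms to the part of $\Omega$ outside the disk. Since $F\le G(\cdot,-R)$, this proves (b).

(c) We may assume $d>5$. By (9), the function

$$
(d-1)\frac{g(z)}{U(t+d)}-\log|1+z/R|
$$

is nonpositive on $\partial\Omega$ and on $|z|=Re^d$. It has the same pole as $G(z,-R)$, so it is at most $G(z,-R)$ in $\Omega\cap\{|z|<Re^d\}$. Letting $z\to-R$ gives $H(t,t)\ge(d-1)/4-\log2$, which implies (c).

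(d) Put $\sigma=\sum_jw_j\omega_{-e^{t_j}}$ and $c_0=\sum_jw_jU(t_j)$. By (11),

$$
\Phi(z)-\int\log|z-a|\,d\sigma(a)=c_0\qquad\text{on }E.
$$

This is the optimality condition for the minimization in (10) [10, Thm. I.3.3], so the minimum equals $c_0+\int\Phi\,d\sigma$. Summing (12) gives the same value for the left side.

The last statement is the case of a single point, since $|\zeta_t(a)-\zeta_t(b)|=2R|a-b|/(|a+R||b+R|)$. ∎

Rapid growth of $U$ forces a quadratic form in $H$ to be small. The factor $k^{-2}$ below is the source of the square root in Theorem 4.

**Lemma 11.** *Let $t_0<\dots<t_k$ satisfy $U(t_j)=8U(t_{j-1})$, and put $d_j=t_j-t_{j-1}$. Then $d_j>2$ and $3+4H(t_j,t_j)\le11d_j$. Moreover, there are weights $w_1,\dots,w_k\ge0$ summing to one with*

$$
\sum_{i,j}w_iw_jH(t_i,t_j)\le26\,(t_k-t_0)/k^2.
$$

*Proof.* By (7), $d_j\ge\log8>2$. Lemma 10(a,b) gives

$$
H(t_j,t_j)-d_j\le H(t_{j-1},t_j)\le(3+4H(t_j,t_j))/8.
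$$

Hence $3+4H(t_j,t_j)\le8d_j+6\le11d_j$. Applying Lemma 10(b) again yields $H(t_i,t_j)\le11d_j8^{i-j}$ for $i\le j$.

Set $W=\sum_jd_j^{-1}$ and $w_j=1/(Wd_j)$. The quadratic form is at most

$$
\frac{22}{W^2}\sum_{i\le j}\frac{8^{i-j}}{d_i}\le\frac{26}{W},
$$

and $W\ge k^2/(t_k-t_0)$ by Cauchy–Schwarz. ∎

Conversely, slow growth of $U$ forces $H$ to be large at most scales.

**Lemma 12.** *If $T$ is real, then, with $C$ an absolute constant,*

$$
\int_{-L}^0\frac{dt}{1+H(t,t)}\le C\log\frac{L\,U(0)}{U(-L)}.
$$

*Proof.* Define $t_j$ by $U(t_j)=2^jU(-L)$, and put $d_j=t_{j+1}-t_j$. We have $d_j\ge\log2$ by (7), and $d_{j+1}\le2d_j$ by convexity. Let $k$ be the last index with $t_k\le0$, so that $2^k\le U(0)/U(-L)$.

On $[t_j,t_{j+1}]$, Lemma 10(c) bounds the integrand by $5/(t_{j+2}-t)$. The integral over this interval is therefore at most

$$
5\log(1+d_j/d_{j+1})\le5\log(3d_j/d_{j+1}).
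$$

If $k\ge1$, then $d_0\le L$, and the sum over $j<k$ telescopes to at most $5k\log3+5\log(L/\log2)$. Since $t_{k+2}\ge\log2$, the remaining interval $[t_k,0]$ contributes at most $5\log(1+L/\log2)$. ∎

## 6. Proof of the Main Results

### 6.1. Finitely many parameters

Set $\lambda=1-\nu$, and choose $\psi_0<\pi/2$ with $\lambda(\pi-\psi_0)<\pi/2$. Apply Lemma 7. By compactness, there is $C_1\ge2$ such that the matrix $D$ in (5) has its eigenvalues in $[\rho/C_1,C_1/\rho]$, for all $\rho\le1$ and all triples in $\bigcup_i\mathcal F_i$.

**Construction 1.** Given $\kappa$ and finite subsets $\mathcal F_i'\subset\mathcal F_i$, form the direct sum of the following problems.

1. For each $i$, each triple in $\mathcal F_i'$, and each $\rho\in\{1,q,q^2,\dots\}$ with $\rho\ge C_1\kappa^{-\theta_i}$, take $4n$ copies of (5). We call these the blocks of type $i$.
2. Take one block with $A=I_2$, $B=[0;1]$ and $D=\operatorname{diag}(\kappa^{-1/2},\kappa^{1/2})$.

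The result has $m=\kappa^{-1/2}$ and $\ell=\kappa^{1/2}$. On the last block, $T$ is diagonal and its eigenvalues tend to $2$ as $\kappa\to\infty$. The subsets $\mathcal F_i'$ are chosen in the proof.

*Proof of Theorem 3.* Part (a) follows from Lemma 6 and Lemma 7(i).

If $\theta_i=0$, there are no blocks of type $i$. By Lemma 7(ii), the diagonalizable matrix $T(\beta_i)$ then has only $O(\log\kappa)$ distinct eigenvalues. Its minimal polynomial has this degree, and Proposition 1 gives (c).

*Lower bounds.* We may assume $\theta_i>\nu$. Let $\Sigma$ be the set in Lemma 8, with $\psi=\arg s_i$ and $R_0=(n+1)C_1\kappa^{-\theta_i}$. If all of $\mathcal F_i$ were used, then by Lemma 7(iii) the eigenvalues of $T(\beta)$ on the blocks of type $i$ would cover $f(\Sigma)$ whenever $|\beta-\beta_i|\le h_0$.

Eigenvalues are uniformly continuous in the triple and in $\beta$. Also, on the finite-dimensional space of polynomials of degree at most $\kappa$, the quantity $\max_{|z|\le2}|p'|$ is bounded by a multiple of $\max_{f(\Sigma)}|p|$. We can therefore choose a finite net $\mathcal F_i'$, depending on $\kappa$, so fine that the type-$i$ eigenvalues $z_j$ satisfy

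$$
\max_j|p(z_j)|\ge\tfrac23\max_{f(\Sigma)}|p|
$$

for all these $p$ and $\beta$.

For $k=\lfloor\kappa^{\theta_i-\nu}\rfloor$ we have $kR_0^\lambda=O(\kappa^{-\nu/2})$. When $\kappa$ is large, Lemma 8 gives

$$
\max_j|p(z_j)|\ge0.6\qquad\text{for all }p\in\mathbb P_k\text{ with }p(0)=1.
$$

This proves the lower bound in (4).

By the minimax theorem, there are probability weights $w_j$ with $\sum_jw_j|p(z_j)|^2\ge0.36$ for all such real $p$. The ADMM-GMRES residual after $k$ steps has the form $p(\hat T)r^{(0)}$, where $\hat T=2M(I-G_{\rm AD})M^{-1}$, the vector $r^{(0)}$ is the initial residual, and $p\in\mathbb P_k$ is real with $p(0)=1$.

The real matrix $\hat T$ respects the direct sum. By Proposition 1, it has a unit eigenvector $v_j$ for $z_j$ in the corresponding block. Place $\sqrt{w_j}\operatorname{Re}v_j$ and $\sqrt{w_j}\operatorname{Im}v_j$ in two copies of that block, using different copies for different $j$. The $4n$ copies suffice for this. The resulting real unit vector $r^{(0)}$ satisfies

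$$
\|p(\hat T)r^{(0)}\|^2=\sum_jw_j|p(z_j)|^2\ge0.36,
$$

which proves (b).

*Upper bound.* Let $|\beta-\beta_i|\le h$, and apply Section 5 with $\delta=1/(22\gamma)$ and $\eta=1/\kappa$. Then $L=\frac12\log\kappa+O(1)$.

Eigenvalues from the blocks of type $i$ and from the last block have modulus at least $c\kappa^{-\theta_i}$. By Lemma 7(i,ii) and the Bauer–Fike theorem, every other eigenvalue lies in a disk

$$
|z-z_*|\le Ch|z_*|,\qquad z_*=f(q^js),\quad s\in\Lambda\{S_*(\beta_i)\},\quad\kappa^{-1/2}\le q^j\le1. \tag{13}
$$

By (a), the set $E$ lies within $2\eta$ of the spectrum. After adjusting the constants, for large $\kappa$, the disks (13) therefore cover $E\cap\{|z|\le e^{t_*}\}$, where $e^{t_*}=c\kappa^{-\theta_i}\le1$.

Put $b=\sqrt{\log(1/h)}$, and let $t\le t_*-b$. The map $\zeta_t$ sends the parts of $E$ with $|z|\le e^{t-b}$ and $|z|\ge e^{t+b}$ into two disks of radius $2e^{-b}$. The rest of $E$ is covered by $O(b)$ of the disks (13), and each of these pieces is sent into a disk of radius $Ch$.

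The set function $1/\log(2/\operatorname{cap})$ is subadditive on subsets of the unit disk [8, Thm. 5.1.4]. If $h_0$ is small enough, Lemma 10(d) gives

$$
\frac1{H(t,t)+\log2}\le\frac2b+\frac{Cb}{b^2},\qquad\text{and hence}\qquad H(t,t)\ge cb.
$$

By Lemma 11, each eightfold increase of $U$ within $[-L,t_*-b]$ takes an interval of length at least $cb$. Using (7) on $[t_*-b,0]$, we conclude that

$$
\log\frac{U(0)}{U(-L)}\le\theta_i\log\kappa+\frac{CL}{b}+b+C.
$$

Now (8) and Lemma 9(a) give $N(\beta)\le Ce^b\kappa^{\theta_i+C/b}\log\kappa$. For $\kappa\ge\kappa_0(h)$, this is the upper bound in (4) with a larger $C$. ∎

### 6.2. Sets of positive measure

We now let the parameter be complex, in the domain

$$
\mathcal D=\{\beta:\ \beta_-/e<|\beta|<e\beta_+,\ |\arg\beta|<\pi/3\}.
$$

For $\beta\in\mathcal D$ and $d\in[m,\ell]$,

$$
1-\Big|\frac{\beta-d}{\beta+d}\Big|^2=\frac{4d\operatorname{Re}\beta}{|\beta+d|^2}\ge\frac1{2e\bar\gamma}.
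$$

Hence $K(\beta)$ is holomorphic on $\mathcal D$, with $\|K(\beta)\|\le1-2\delta$ for $\delta=1/(22\bar\gamma)$. Section 5 applies with $L=\log(44\bar\gamma)$. Fix $\eta\le\delta$, and write $E_\beta,g_\beta,U_\beta,H_\beta$ for the objects attached to $T(\beta)$.

**Lemma 13.** *For fixed points $t_j$ and probability weights $w_j$, the function*

$$
\Gamma(\beta)=\sum_{i,j}w_iw_jH_\beta(t_i,t_j)
$$

*is nonnegative and superharmonic on $\mathcal D$.*

*Proof.* Nonnegativity follows from $H_\beta\ge0$. The minimum in (10) is the increasing limit of the discrete energies [10, Sec. III.1]

$$
V_k(\beta)=\min_{a_1,\dots,a_k\in E_\beta}\Big[\frac1{k(k-1)}\sum_{i\ne j}\log\frac1{|a_i-a_j|}+\frac2k\sum_i\Phi(a_i)\Big].
$$

It suffices to show that each $V_k$ is superharmonic.

Fix matrices $\Delta_1,\dots,\Delta_k$ of norm at most $\eta$, and restrict the minimum to $a_i\in\Lambda\{T(\beta)+\Delta_i\}$. Off a discrete set of $\beta$, these eigenvalues are locally holomorphic. Since $\Phi$ is harmonic in the right half-plane, the restricted minimum is superharmonic there, or identically $+\infty$. It is continuous with values in $(-\infty,+\infty]$, so the discrete set is removable.

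Taking the infimum over the $\Delta_i$ gives $V_k$ and preserves the mean-value inequality. Compactness and continuity of eigenvalues make $V_k$ continuous. Hence it is superharmonic. ∎

The next lemma is a form of the weak Harnack inequality. We write $\mathbb E_{\mathcal B}$ for the log-uniform average over $\mathcal B$.

**Lemma 14.** *Let $\Gamma\ge0$ be superharmonic on $\mathcal D$, and let $\mathcal B\subset\mathcal I$ have probability $\alpha>0$. Then*

$$
\mathbb E_{\mathcal B}\,\Gamma\le C_0\log(2/\alpha)\,\Gamma(\beta_0)\qquad\text{for every }\beta_0\in\mathcal I,
$$

*where $C_0$ depends only on $\beta_+/\beta_-$.*

*Proof.* Rescale so that $\beta_-=1$. By the Riesz decomposition, $\Gamma$ is a nonnegative harmonic function plus the Green potential of a positive measure. Harnack's inequality handles the harmonic part.

For the potential, the Green's function of $\mathcal D$ satisfies

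$$
G_{\mathcal D}(\beta,\beta')\le C\,G_{\mathcal D}(\beta_0,\beta')\log\big(2+|\beta-\beta'|^{-1}\big)\qquad(\beta\in\mathcal I,\ \beta'\in\mathcal D).
$$

Indeed, fix a connected neighborhood of $\mathcal I$ with compact closure in $\mathcal D$. For $\beta'$ outside it, use Harnack's inequality. For $\beta'$ inside it, use $G_{\mathcal D}(\beta_0,\beta')\ge c$ and $G_{\mathcal D}(\beta,\beta')\le\log(\operatorname{diam}\mathcal D/|\beta-\beta'|)$.

Among sets of a given length, the average of the logarithmic factor is largest on an interval centered at $\operatorname{Re}\beta'$. Its average over $\mathcal B$ is therefore at most $C\log(2/\alpha)$. Integrating in $\beta'$ completes the proof. ∎

*Proof of Theorem 4.* Take $\eta=e^{-LN_0}/(4N_0^2)$. For $\beta\in\mathcal B$, Lemma 9(b) and (6) give $U_\beta(0)/U_\beta(-L)\le1+4LN_0$. Lemma 12 then yields

$$
\int_{-L}^0\frac{dt}{1+H_\beta(t,t)}\le C\log(LN_0)\qquad(\beta\in\mathcal B). \tag{14}
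$$

Fix any $\beta_0\in\mathcal I$, and put $k=\lceil\sqrt{26C_0\log(2/\alpha)}\,\rceil$. Call a subinterval of $[-L,0]$ a *stretch* if $U_{\beta_0}$ increases across it by exactly the factor $8^k$.

Consider a stretch $\mathcal J$ of length $d$. Lemma 11 shows that $d>2$, and supplies points in $\mathcal J$ and weights for which $\Gamma(\beta_0)\le26d/k^2$. By Lemmas 13 and 14,

$$
\mathbb E_{\mathcal B}\,\Gamma\le d.
$$

By Lemma 10(a), $1+H_\beta(t,t)\le\Gamma(\beta)+3d$ for all $t\in\mathcal J$. Jensen's inequality now gives

$$
\mathbb E_{\mathcal B}\int_{\mathcal J}\frac{dt}{1+H_\beta(t,t)}\ge\mathbb E_{\mathcal B}\,\frac d{\Gamma+3d}\ge\frac14.
$$

Comparing with (14), at most $C\log(LN_0)$ stretches can have disjoint interiors. Consequently

$$
U_{\beta_0}(0)/U_{\beta_0}(-L)\le8^{\,k(1+C\log(LN_0))}.
$$

Substitute this into (8) and Lemma 9(a). Since $\log(1/\eta)\le CLN_0$ and $LN_0>3$, we obtain $N(\beta_0)\le(LN_0)^{Ck}$. This proves the theorem, because $k\le C\sqrt{\log(2/\alpha)}$ and $\beta_0$ was arbitrary. ∎

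**Remark 15.** This proof uses only that $K(\beta)$ is holomorphic on $\mathcal D$, is real on $\mathcal I$, and has norm at most $1-2\delta$. It therefore also applies to the Peaceman–Rachford matrix

$$
(\beta I-D_2)(\beta I+D_2)^{-1}(\beta I-D_1)(\beta I+D_1)^{-1},
$$

for any real symmetric matrices with $mI\preceq D_1\preceq\ell I$ and $D_2\succeq0$.
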